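# Biased or Redundant: A Dichotomy for History-Aware Sampling of Large Social Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Zhang and Das proposed to speed up the sampling of an online social network by having a random walk choose neighbors without replacement. Their Circulated Neighbors Random Walk (CNRW) and its successors are justified by letting the walk grow infinitely long on a fixed graph. A third party, however, can query only a small part of a network. We ask which ways of ordering a node's neighbors remain accurate in that regime.

We answer this for every rule that treats the candidate neighbors symmetrically, whether history is kept per incoming edge, per node, or per edge of a non-backtracking walk. There are two possibilities. Either the visit counts and query cost have *exactly* the distribution they have without history, on every graph and at every time, or the estimate stays a constant distance from the truth for arbitrarily large query budgets on graphs with a fixed spectral gap. Thus every rule that reduces the variance of the neighbor counts is biased on large graphs.

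For CNRW and its grouped variant GNRW we obtain the tight order. For every $\alpha<1$ there are expanders of maximum degree four on which the error stays at about $1-\alpha$ until a fraction $\alpha$ of the $n$ nodes has been queried. Simple random walk needs $O(\log n)$ queries on the same graphs.

## 1 Introduction

### 1.1 Motivation

A third party usually sees an online social network through a rate-limited interface that returns the neighbors of one user. Aggregates are therefore estimated from random walks. This works because of a strong property of the simple random walk (SRW): once it has burned in, the number of queries needed for a given accuracy depends on the spectral gap and not on the number of users. A replacement for SRW should keep this property.

### 1.2 Existing Techniques and Their Problems

Each time CNRW [1] traverses $u\to v$, it draws the next node from the neighbors of $v$ without replacement, refilling the pool when it is empty. The same paper introduces GNRW and discusses node-based and non-backtracking versions of CNRW. It shows that CNRW and GNRW keep the stationary distribution of SRW without increasing the asymptotic variance, and it argues that graph size should matter little. Later history-aware samplers have stronger guarantees of the same type [2, 3], most recently an error of $O(\sqrt{\log t}/t)$ after $t$ steps [4].

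These guarantees fix the graph and let $t\to\infty$, which can hide a bias. Consider a *spider*, consisting of a hub and very many paths of length two attached to it. The leaves carry stationary mass $1/4$. On entering a new leg, SRW visits the leaf once on average. CNRW reaches the leaf with probability $1/2$, returns to it with probability $1/2$, and is then forced out. It averages $3/4$ of a leaf visit per $7/2$ steps. While it keeps entering new legs, its estimate therefore settles at $3/14$.

One might hope that a gentler or cleverer use of history would keep some variance reduction and remove this bias. We show that no symmetric rule does so.

### 1.3 Our Idea: Testing a Walk on Fresh Gadgets

On a large expander, a walk keeps entering regions where it has no history. We exploit this by attaching many copies of a small tree, called a gadget, to a few hubs. Accuracy on the resulting graph forces an exact identity for the expected visits inside one fresh gadget. We then solve the infinite system of these identities. The difficulty is that the unknown rule also governs the nodes with which we test it.

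### 1.4 Summary of Contributions

- We characterize the symmetric rules that remain accurate on large graphs, in all three designs of [1]. Their transition counts have the same distribution as those of the memoryless walk (Theorem 1).
- We show that every other rule fails, and that in the two edge-based designs it needs $\Omega(\sqrt n)$ queries. The failing rules include the walk of [4] applied to SRW.
- We prove that CNRW and GNRW need $\Theta(n)$ queries in the worst case on bounded-degree expanders (Theorem 2 and Section 5).

### 1.5 Paper Organization

Section 2 sets up the model. Section 3 proves the dichotomy, and Section 4 proves the linear lower bound. Section 5 discusses tightness and scope, and Section 6 computes some biases exactly. Sections 7 and 8 give related work and conclusions.

## 2 Preliminaries

### 2.1 Access Model

The network is a finite, simple, connected graph $G(V,E)$ with $n$ nodes. A query to $v$ returns its neighbors $N(v)$ and an attribute $f(v)\in[0,1]$. We write $k_v=|N(v)|$ and $\pi(v)=k_v/2|E|$, and call a node of degree one a *leaf*. The *spectral gap* of $G$ is

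$$\min_{g\text{ nonconstant}}\ \frac{\sum_{uv\in E}(g(u)-g(v))^2}{\min_c\sum_v k_v(g(v)-c)^2}. \tag{1}$$

We call the numerator the *energy* of $g$.

### 2.2 Random Walks with Stacks

**Definition 1 [Rule].** A rule specifies, for each alphabet size $a$, the distribution of a random sequence $\xi_1,\xi_2,\dots$ of letters, called a *stack*. The distribution must be invariant under permutations of the alphabet.

Nothing else is assumed. In particular, the distributions for different $a$ may be unrelated.

**Definition 2 [Designs].** A walk starts on a directed edge $X_0\to X_1$. After traversing $u\to v$, it moves to the first unread letter in the stack of its current *key*. Different keys have independent stacks.

| Design | Key | Alphabet |
|---|---|---|
| edge-based | $(u,v)$ | $N(v)$ |
| node-based | $v$ | $N(v)$ |
| non-backtracking | $(u,v)$ | $N(v)\setminus\{u\}$, or $\{u\}$ if $v$ is a leaf |

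The *memoryless rule* has independent uniform letters. It gives SRW in the first two designs and the non-backtracking walk [5] in the third. The *circulating rule* concatenates independent uniform permutations of the alphabet. It gives CNRW, node-based CNRW and NB-CNRW, as described in Sections 3.1, 3.2 and 5 of [1].

### 2.3 Performance Measures for Sampling

The target is $\mu=\sum_v\pi(v)f(v)$, and the estimator is $\hat\mu_t=\frac1t\sum_{s=1}^t f(X_s)$. The *query cost* $Q_t$ is the number of distinct nodes among $X_1,\dots,X_t$.

If the gap is at least $\gamma$, the standard spectral bound for stationary SRW gives $\mathbb E(\hat\mu_t-\mu)^2\le 1/(2\gamma t)$. From an arbitrary start, $O(\log n)$ steps suffice for a fixed gap and accuracy. The next definition describes the opposite behavior.

**Definition 3 [Biased on large graphs].** A rule is biased on large graphs if there are $\gamma,\delta>0$ such that every $\varepsilon>0$ has a $t_0$ with the following property. For every budget $B$ there are a graph of gap at least $\gamma$ and an attribute $f$ for which, from every start,

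$$\Pr\big(|\hat\mu_t-\mu|\ge\delta\ \text{ for all } t\ge t_0 \text{ with } Q_t\le B\big)\ge1-\varepsilon .$$

Note that $\gamma$, $\delta$ and $t_0$ do not depend on $B$.

## 3 The Dichotomy: Biased or Redundant

### 3.1 Main Idea and Justification

Let $H_m$ be the vector that counts each letter among $\xi_1,\dots,\xi_m$.

**Definition 4 [Inert rule].** A rule is inert if, for every alphabet size and every $m$, the pair $(H_{m-1},\xi_m)$ has the same distribution as under the memoryless rule.

Inert rules need not be memoryless. For example, take independent fair bits, but replace $\xi_3$ by $\xi_1$ whenever $\xi_1\ne\xi_2$. However, the letter counts of an inert rule are always multinomial.

The *table* of a walk records how often each letter has been read at each key. Together with the start, the table at time $t$ determines the visit counts, $X_t$, $\hat\mu_t$ and $Q_t$.

**Theorem 1.** *Fix any of the three designs and any rule.*

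*(a) If the rule is inert, then for every graph, start and time $t$, the table has the same distribution as under the memoryless rule. The same holds at the first time the query cost reaches a given budget.*

*(b) If the rule is not inert, it is biased on large graphs. In the edge-based and non-backtracking designs, the graph in Definition 3 needs only $O(B^2/\varepsilon)$ nodes.*

**Intuitive justification.** Suppose that the $j$-th neighbor of a node $v$ sent the walk back with probability $q_j$, independently each time. The expected traffic out of $v$ would then be a power series in $q$ whose coefficients describe the stacks at $v$. Accuracy for all $q$ would determine every coefficient. Most of the work goes into showing that accuracy itself provides such neighbors, and into separating the coefficients when $v$ has several stacks.

### 3.2 Theoretical Analysis

The proof has five steps. Step 1 proves (a). Step 2 defines *balanced* rules. Steps 3 and 4 show that balanced rules are inert. Step 5 shows that unbalanced rules are biased on large graphs, which gives (b).

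#### Step 1. Only counts and last letters matter

The following lemma is the last-exit argument of van Aardenne-Ehrenfest and de Bruijn [6]; see also [7]. It applies to any finite set of keys in which every letter leads to a next key.

**Lemma 1.** *Let $M$ be the table of some sequence of reads leading from key $s$ to key $z$, with $m_\kappa$ reads at key $\kappa$. The walk from $s$ has table $M$ after $\sum_\kappa m_\kappa$ reads if and only if:*

1. *the first $m_\kappa$ letters of each stack have counts $M(\kappa,\cdot)$; and*
2. *the pointers given by the $m_\kappa$-th letters, over keys $\kappa\ne z$ with $m_\kappa>0$, form no directed cycle.*

*Proof.* Condition 1 is clearly necessary. So is condition 2, since the time of the last visit strictly increases along a pointer.

Conversely, cut each stack after $m_\kappa$ letters and run the walk until it is stuck. In $M$, departures minus arrivals equal $\mathbf 1_s-\mathbf 1_z$. Hence the walk can only be stuck at $z$, and the unread letters then have equal in-degree and out-degree at every key.

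Suppose some key has an unread letter. Then it differs from $z$, and its last letter is unread. That letter points to a key which also has an unread letter. Continuing produces a cycle, contrary to condition 2. ∎

By independence, the probability of a table $M$ depends only on the distributions of $(H_{m_\kappa-1},\xi_{m_\kappa})$. This proves (a) at fixed times. The query cost first reaches $B$ at time $t$ exactly when $Q_t=B$ and $X_t$ has been visited once. This is a property of the table, so the rest of (a) follows.

#### Step 2. Gadgets

**Definition 5 [Gadget, load].** A gadget is a finite tree $T$ with at least one dangling half-edge, called a *port*. Ports count toward degrees and alphabets. An *excursion* enters by a port, with all stacks unread, and ends when it leaves by a port. The *load* $\lambda(x)\in[0,\infty]$ is the expected number of visits to $x$, summed over all entry ports. The *flow* $\varphi(x\to y)$ is defined in the same way from traversals of $x\to y$. A rule is *balanced* if $\lambda(x)=k_x$ for every node of every gadget.

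The memoryless rule is balanced. At each node, its transition matrix from incoming to outgoing edges is doubly stochastic, so flow 1 on every directed edge solves the flow equations. The solution is unique because a port can be reached from every directed edge.

In general, $\lambda(w)$ is the number of ports at $w$ plus the flows into $w$. Under a balanced rule, each leaf has load 1 and therefore sends flow 1 to its neighbor. Consequently,

$$\varphi(v\to w)=1\quad\text{if all neighbors of $w$ in $T$ other than $v$ are leaves.}\tag{2}$$

#### Step 3. Runs are geometric

Let $r_j(a)$ be the probability that the first $j$ letters of a stack over $a$ letters all equal one specified letter.

**Lemma 2.** *A balanced rule has $r_j(a)=a^{-j}$ for all $a$ and $j$.*

*Proof.* The claim is trivial for $a=1$, and holds for $j\le1$ by symmetry. Assume it for all $j\le m$ and all alphabet sizes. Fix $a\ge2$, let $A\to\infty$, and write $r_j=r_j(a)$ and $R_j=r_j(A)$. Each identity below comes from (2), so it also holds for the memoryless rule.

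*Edge-based design.* Take a node with $A-1$ ports and one leaf. The flow into the leaf is $1=(1-1/A)\sum_{j\ge0}R_j$. By the induction hypothesis,

$$\sum_{j>m}R_j=\frac{A^{-m}}{A-1}.\tag{3}$$

Next take adjacent nodes $u$ and $w$ with $a-1$ and $A-1$ ports. Separating entries at $u$ from entries at $w$ gives

$$1=\varphi(u\to w)=\Big(1-\frac1a\Big)\sum_{j\ge0}r_jR_j+\Big(1-\frac1A\Big)\sum_{j\ge1}r_jR_{j-1}.$$

Subtract the memoryless identity. The terms with $j\le m$ cancel, and (3) leaves

$$0=(r_{m+1}-a^{-m-1})A^{-m}+O(A^{-m-1}).$$

Hence $r_{m+1}=a^{-m-1}$.

*Node-based design.* The first gadget gives $1=(A-1)\sum_{j\ge1}R_j$, so (3) holds again. The second gives

$$1=(a-1)\sum_{j\ge1}r_jR_{j-1}+(A-1)\sum_{j\ge1}r_jR_j .$$

By (3), the weights $p_j=(A-1)A^mR_j$, for $j>m$, sum to one. Subtracting the memoryless identity and multiplying by $A^m$ gives

$$0=(a-1)(r_{m+1}-a^{-m-1})+\sum_{j>m}p_jr_j-a^{-m-1}+O(1/A).\tag{4}$$

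Since $r_j\le r_{m+1}$ for $j>m$, it follows that $r_{m+1}\ge a^{-m-1}$. This holds for every alphabet size, including $A$. Thus $p_{m+1}\ge1-1/A$, and (4) becomes $0=a(r_{m+1}-a^{-m-1})+O(1/A)$.

*Non-backtracking design.* Take a node with $A-1$ ports and two leaves. The walk alternates between the leaves until it exits, so

$$1=\Big(1-\frac1A\Big)\sum_{j\ge0}R_{\lceil j/2\rceil}R_{\lfloor j/2\rfloor}.$$

The terms with $j\le 2m$ equal $A^{-j}$. Therefore

$$\sum_{j>m}(R_j^2+R_jR_{j-1})=\frac{A^{-2m}}{A-1}.\tag{5}$$

Next take adjacent nodes $u$ and $w$, with $a-1$ and $A-1$ ports, and with one leaf each, $x$ and $y$. The walk stays inside only by following the cycle $u\to w\to y\to w\to u\to x\to u$. It can join the cycle at $u\to w$, $u\to x$, $w\to u$ or $w\to y$. Counting the $j$-th traversal of $u\to w$ in these four cases gives

$$1=\sum_{j\ge1}\Big[\Big(1-\frac1a\Big)(r_{j-1}+r_j)\,r_{j-1}R_{j-1}^2+\Big(1-\frac1A\Big)r_j^2\,(R_{j-1}+R_j)R_{j-1}\Big].$$

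Subtract the memoryless identity, multiply by $A^{2m}$, and use (5). In the limit,

$$r_{m+1}^2+(1-1/a)\,a^{-m}\,r_{m+1}$$

equals its memoryless value. This expression is strictly increasing in $r_{m+1}\ge0$, so $r_{m+1}=a^{-m-1}$. ∎

#### Step 4. Recovering the stacks

**Lemma 3.** *A balanced rule is inert.*

*Proof.* Fix an alphabet size $a\ge2$. Take a node $v$ with no ports and neighbors $u_1,\dots,u_d$, where $d=a+1$ in the non-backtracking design and $d=a$ otherwise. Give $u_j$ exactly $A_j-1\ge1$ ports, and put $q_j=1/A_j$. In the non-backtracking design, also give $u_j$ a leaf, and put $q_j=1/A_j^2$ instead.

Summed over the ports of $u_j$, the probability of reaching $v$ is $1-q_j$. In the non-backtracking design this sum is $(A_j-1)(A_j^{-1}+A_j^{-2})$. By Lemma 2, each subsequent step $v\to u_j$ is followed by a return to $v$ with conditional probability $q_j$. Indeed, a return requires the stacks at $u_j$ to continue their constant runs, and any other letter ends the excursion.

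Define the *direction walk* on $\{1,\dots,d\}$ as follows. Set $Y_0=i$, and let $Y_{s+1}$ be the next unread letter of the stack that $v$ uses on arrival from $u_{Y_s}$. Put

$$F_{il}(q)=\sum_{s\ge0}\mathbb E_i\big[q_{Y_1}\cdots q_{Y_s}\mathbf 1\{Y_{s+1}=l\}\big].$$

By (2), $\sum_i(1-q_i)F_{il}(q)=\varphi(v\to u_l)=1$. Let $\Delta_{il}$ be $F_{il}$ minus its memoryless counterpart. Then

$$\sum_i(1-q_i)\Delta_{il}(q)=0.\tag{6}$$

These series converge when all $|q_j|<1$. Each $q_j$ ranges independently over a set accumulating at zero. Applying the identity theorem one variable at a time shows that (6) holds coefficient by coefficient.

*Node-based design.* Here $\Delta_{il}$ does not depend on $i$, so (6) gives $\Delta_{il}=0$. For a count vector $h$ with sum $m-1$, the coefficient of $q^h$ in $F_{il}$ is $\Pr(H_{m-1}=h,\ \xi_m=l)$. Hence the rule is inert.

*The other two designs.* The direction walk is now itself a stack walk, with keys $1,\dots,d$. Suppose that Definition 4 fails at alphabet size $a$, and take the least $m$ at which it does. By symmetry, $m\ge2$. For the stack of key 1, let $D(h,l)$ be $\Pr(H_{m-1}=h,\ \xi_m=l)$ minus its memoryless value.

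If $h$ is supported on one letter, this probability is $r_m$ or $(r_{m-1}-r_m)/(a-1)$. Then $D(h,l)=0$ by Lemma 2. Choose $(h,l)$ with $D(h,l)\ne0$ and with $h_1$ as large as possible. (In the non-backtracking design $h_1=0$ always.) Every entry of $h$ is at most $m-2$. Define

$$\nu_1=m-1,\qquad \nu_j=h_j\quad(j\ne1).$$

We compute the coefficient of $q^\nu$ in (6).

The coefficient of $q^\omega$ in $F_{il}$ is the total probability of the tables from $i$ to $l$ whose vector of read counts is $\omega+e_i$, where $e_i$ is a unit vector. By Lemma 1 and the choice of $m$, it has its memoryless value when all read counts are below $m$. The read counts that contribute to $q^\nu$ in (6) are $\nu$ and the vectors $\nu+e_i$. Only $\nu+e_1$ has an entry as large as $m$. Lemma 1 therefore gives

$$0=\sum_{M}\ \sum_{l':\,M(1,l')\ge1}W(M,l')\,D\big(M(1,\cdot)-e_{l'},\,l'\big).\tag{7}$$

Here $M$ ranges over the tables from $1$ to $l$ with read counts $\nu+e_1$. The weight $W(M,l')$ is the probability that the other stacks meet the conditions of Lemma 1 when the $m$-th letter at key 1 is $l'$. It is the same for both rules.

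Suppose $W(M,l')>0$, and put $h'=M(1,\cdot)-e_{l'}$. By Lemma 1, some sequence of reads has table $M$ and has last letter $l'$ at key 1. In that sequence, each of the first $m-1$ letters at key 1 is followed by a further read. Hence $h'_j\le h_j$ for all $j\ne1$. Both vectors sum to $m-1$, so there are two cases.

- If $h'_1>h_1$, then $D(h',l')=0$ by the choice of $h$.
- If $h'=h$, those $m-1$ letters account for all reads at the other keys. The $m$-th read at key 1 is then the final read, so $l'=l$.

Thus the right side of (7) is $D(h,l)$ times a sum of nonnegative weights. One of these weights is positive: let key 1 show a word with counts $h$ followed by $l$, and let every other key show only the letter 1. So $D(h,l)=0$, a contradiction. ∎

#### Step 5. From gadgets to large graphs

Call a rule *spread* if, for each fixed $m$, the first $m$ letters are distinct with probability tending to one as $a\to\infty$. This notion is needed only in the node-based design.

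**Lemma 4.** *In the node-based design, a rule that is not spread is biased on large graphs.*

*Proof.* There are $m$, $\eta>0$ and infinitely many $a$ for which the first $m$ letters contain a repetition with probability at least $\eta$. For such an $a$, take a clique on $\lceil a/2\rceil+1$ nodes and attach $\lfloor a/2\rfloor$ leaves to each. Taking $c$ in (1) to be the mean of $g$ on the clique shows that the gap is at least $1/4$. Let $f$ indicate the leaves, so that $\mu\le1/3$.

Let $Z\le\infty$ be the number of leaf letters before the first clique letter in a stack. Let $L_j$ be the number of distinct letters among the first $j$. By symmetry,

$$\Pr(Z\ge j)=\mathbb E\,2^{-L_j}+o(1).$$

The expectation is at least $2^{-j}$ for every $j$, and at least $(1+\eta)2^{-m}$ for $j=m$. Hence there are constants $j_0$ and $\eta'>0$ with $\mathbb E\min(Z,j_0)\ge1+2\eta'$ for all large $a$ in our sequence. By Hoeffding's inequality and a union bound, independent copies of $Z$ satisfy

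$$Z_1+\dots+Z_i\ge(1+\eta')i-C\quad\text{for all } i$$

with probability at least $1-\varepsilon/2$, where $C$ does not depend on $a$.

Except with probability $O(B^2/a)$, each of the first $B$ steps within the clique reaches a new node. For large $a$ we may therefore use these independent copies while $Q_t\le B$. If the walk has made $i$ clique steps and $\ell$ leaf visits by time $t$, then $\ell\ge(1+\eta')i-C$ and $t\le2\ell+i+1$. Consequently

$$\hat\mu_t\ge\frac{1+\eta'}{3+2\eta'}-O\Big(\frac{C+1}{t}\Big),$$

and the first term exceeds $1/3$. ∎

**Lemma 5.** *An unbalanced rule is biased on large graphs. In the edge-based and non-backtracking designs, $O(B^2/\varepsilon)$ nodes suffice.*

*Proof.* In the node-based design, Lemma 4 lets us assume that the rule is spread. Let $T$ be a gadget on which balance fails, and number its $b$ ports by $\mathbb Z_b$.

*The graph.* Take $b$ hubs, also numbered by $\mathbb Z_b$. For each $s\in\mathbb Z_b$, take $J\ge2$ copies of $T$ and join port $p$ of each to hub $p+s$. Every hub has one edge to each copy, and $J$ edges of each port number. Put $K=\sum_{x\in T}k_x$. The hubs have total mass $\beta=b/(b+K)$, and the copies of $x$ have total mass $k_x/(b+K)$.

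To bound the gap, let $c$ in (1) be the value of $g$ at hub 0, and write the denominator as a sum over the endpoints of edges. Each copy, together with its port edges, is a connected graph of bounded size containing hub 0. By Cauchy–Schwarz, its contribution to the denominator is at most a constant times its energy. So the gap is at least some $\gamma(T)>0$, independently of $J$.

*An ideal process.* The process begins with the stretch of the walk before its first hub visit. This stretch may be infinite. It has one of finitely many distributions on $T$, depending on the start. It is followed by independent cycles, each consisting of a hub visit and an excursion from a uniform port.

We couple the walk with this process for $B$ cycles. In the two edge-based designs, as long as every excursion enters a new copy, the walk returns to a hub along an unused edge. Its next letter is then uniform. (The edge excluded by the non-backtracking design leads to an old copy.) The coupling thus fails with probability at most $B(B+1)/J$.

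In the node-based design, spread and symmetry show that the first $B$ letters of each hub are within $o(1)$ of independent uniform letters in total variation, as $J\to\infty$. The same coupling then applies. In all designs, choose $J$ so that it fails with probability at most $\varepsilon/2$. When it succeeds, it covers all times with $Q_t\le B$.

*The attribute.* Put $\Lambda=\sum_x\lambda(x)$. Suppose the opening stretch is finite. By the strong law, the fraction of time that the ideal process spends at hubs tends to $b/(b+\Lambda)$, read as zero if $\Lambda=\infty$. If $\Lambda<\infty$, the fraction at $x$ tends to $\lambda(x)/(b+\Lambda)$. If the opening stretch is infinite, no hub is ever visited.

- If $\Lambda\ne K$, let $f$ indicate the hubs. Both possible limits differ from $\mu=\beta$.
- If $\Lambda=K$, choose $x$ with $\lambda(x)\ne k_x$. Let $f$ be $1$ on hubs, $\beta/2$ on copies of $x$, and $0$ elsewhere. After a finite opening, the limit differs from $\mu$. During an infinite opening, $\hat\mu_t\le\beta/2\le\mu-\beta/2$.

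In both cases, the ideal process satisfies $\liminf_t|\hat\mu_t-\mu|\ge2\delta$ almost surely, for some constant $\delta>0$. Hence there is a $t_0$, independent of $B$ and $J$, beyond which its error stays at least $\delta$ with probability at least $1-\varepsilon/2$. The coupling transfers this to the walk. ∎

A rule that is not inert is unbalanced by Lemma 3, and so it is biased on large graphs by Lemma 5. This completes the proof of Theorem 1. ∎

## 4 CNRW and GNRW: A Linear Lower Bound

### 4.1 Basic Idea

For the circulating rule, the bias needs no hubs and lasts much longer. Attach a path of constant length $L$ to every node of an expander. Circulation forces the walk to enter all paths about equally often. It also confines the first $y$ excursions into a path to depth about $2y$. The walk therefore deepens all paths together, much like breadth-first search, and misses their outer parts until it has crawled the inner parts.

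**Theorem 2.** *For every $\alpha,\varepsilon\in(0,1)$ there are $\gamma>0$, $t_0$, and arbitrarily large graphs of maximum degree four and gap at least $\gamma$, each with an attribute $f:V\to\{0,1\}$, such that $\mu\ge1-\alpha-\varepsilon$ and, from every start,*

$$\Pr\big(\hat\mu_t\le\varepsilon\ \text{ for all } t\ge t_0\text{ with }Q_t\le\alpha n\big)\ge1-\varepsilon .$$

*This holds for CNRW, for node-based CNRW, and for GNRW with neighbors grouped by $f$.*

Grouping by the attribute being estimated is the choice recommended in [1].

### 4.2 Theoretical Analysis

*Proof.* Take a family of 3-regular graphs with gap at least $\gamma_0>0$ [8]. Choose a member with $n_0$ nodes, called the *core*, and attach a path of $L$ nodes to each core node. Then $n=n_0(L+1)$. We will choose $L$ large in terms of $\alpha$ and $\varepsilon$, and then let $n_0$ be large.

For $x$ on the path of $v$, the quantity $(g(x)-c)^2$ is at most $2(g(v)-c)^2$ plus $2L$ times the energy of that path. With (1) for the core, this gives a gap of order at least $\gamma_0/L^2$.

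Put $\eta=\min(\varepsilon,1-\alpha)/10$. Let $f$ indicate the set $S$ of path nodes at depth greater than $(\alpha+5\eta)L$. For large $L$, $\mu\ge1-\alpha-6\eta$.

On this instance GNRW coincides with CNRW. The neighbors of a core node form one group. At a node of degree two, circulating within one group and circulating between two singleton groups are the same. So we treat only the two versions of CNRW.

**Step 1. Deterministic bounds.** Let $y_v$ count the steps from core node $v$ into its path by time $t$, and let $\bar y$ be the mean of these counts. At any node $x$, the numbers of departures to two neighbors differ by at most $k_x$. The crossings of a path edge in its two directions differ by at most one. Hence the outward crossing count grows by at most three from one path edge to the next, and

$$\text{time spent in the path of }v\ \le\ 3L(y_v+L).\tag{8}$$

In particular, every excursion into a path ends.

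Let $P$ be the transition matrix of the lazy random walk on the core. Comparing arrivals and departures at $v$ shows that $((I-P)y)_v$ is bounded by an absolute constant. This vector has at most $\min(n_0,4t)$ nonzero entries.

Let $\Pi$ be the averaging operator. The operator $P^j-\Pi$ has norm at most $(1-\gamma_0/2)^j$ on $\ell^2$ and at most 2 on $\ell^\infty$. By Riesz–Thorin interpolation, its norms on $\ell^4$ are summable in $j$. Since $y-\bar y=\sum_{j\ge0}(P^j-\Pi)(I-P)y$, we obtain

$$\sum_v(y_v-\bar y)^4\le C_0\min(n_0,t),\tag{9}$$

where $C_0$ depends only on $\gamma_0$.

**Step 2. The depth reached in one path.** Consider the first $y\le L$ complete excursions into a path with unread stacks. Let $U_h$ count the outward crossings of its $h$-th edge, so $U_1=y$. Then $U_{h+1}$ is determined by $U_h$ and the stacks at depth $h$. Thus $(U_h)$ is a Markov chain absorbed at zero, which we continue past $h=L$. Let $\sigma$ denote an independent fair bit.

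- In the node-based design, the $U_h$-th inward letter lies in the $U_h$-th block of two. So $U_{h+1}=U_h-\sigma$ when $U_h\ge1$.
- In the edge-based design, the stack for arrivals from the core side is read $U_h$ times. It gives $r$ outward letters, where $r$ is $\lfloor U_h/2\rfloor$ or $\lceil U_h/2\rceil$ with equal probability. The other stack is read up to its $r$-th inward letter. So $U_{h+1}=2r-\sigma$ if $r\ge1$, and $U_{h+1}=0$ otherwise.

In both designs, increments from states $U_h\ge3$ have size at most two and mean $-1/2$. The set $\{0,1,2\}$ is never left, and from it the chain reaches zero within two steps with probability at least $1/4$. Azuma's inequality, followed by this geometric tail, shows that the last $h$ with $U_h>0$ is within $\eta L/2$ of $2y$, except with probability at most $p=C_1e^{-c_1L}$. The positive constants $C_1$ and $c_1$ depend only on $\eta$.

**Step 3. Few paths are exceptional.** Set aside the path containing $X_1$, if there is one. Put

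$$y_-=\lceil(\alpha+2\eta)L/2\rceil,\qquad y_+=\lfloor(\alpha+4\eta)L/2\rfloor .$$

Call a path *short* if its first $y_-$ excursions fail to reach depth $(\alpha+\eta)L$. Call it *long* if its first $y_+$ excursions reach $S$. Each property depends only on the stacks of that path and has probability at most $p$. Consider two events:

- at most $\sqrt p\,n_0$ paths are short;
- for every $i$, at most $\sqrt p\,i$ of the first $i$ paths entered are long.

The first fails with probability at most $\sqrt p$, by Markov's inequality. For the second, every excursion returns along the edge by which it entered. The order in which paths are first entered thus depends only on the start and the core stacks. The maximal inequality for averages of independent, identically distributed variables again bounds the failure probability by $\sqrt p$. Take $L$ so large that $2\sqrt p\le\varepsilon$, and assume both events.

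**Step 4. The time spent in $S$.** Let $Q_t\le\alpha n$. We claim that $\bar y<(\alpha+3\eta)L/2$. Otherwise, by (9), all but $C_0(4/\eta L)^4n_0$ paths have $y_v>y_-$. Then

$$Q_t\ge\Big(n_0\big(1-\sqrt p-C_0(4/\eta L)^4\big)-1\Big)(\alpha+\eta)L>\alpha n$$

for large $L$ and $n_0$, a contradiction.

Three kinds of path can contribute time in $S$.

- A path with $y_v>y_+$ has $y_v-\bar y\ge\eta L/2$, and so $y_v+L\le(5/\eta)(2/\eta L)^3(y_v-\bar y)^4$. By (8) and (9), these paths contribute at most $120C_0t/(\eta^4L^2)$ in total.
- There are at most $\sqrt p\,t$ long paths with $1\le y_v\le y_+$. Each contributes at most $6L^2$.
- The path set aside, if it is not of the first kind, contributes at most $6L^2$.

Therefore

$$\hat\mu_t\le\frac{120C_0}{\eta^4L^2}+6L^2\sqrt p+\frac{6L^2}{t}.$$

This is at most $\varepsilon$ for large $L$ and $t\ge t_0=18L^2/\varepsilon$. ∎

## 5 Discussions

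**The linear bound is tight.** Fix the maximum degree and the gap, and let $\ell$ be the vector of visit counts of CNRW. Circulation makes every entry of $\ell-\ell P_{\mathrm{SRW}}$ bounded. The gap gives $\|\ell-t\pi\|_2=O(\sqrt n)$, and hence $|\hat\mu_t-\mu|=O(n/t)$ on every run. This is essentially the argument of Holroyd and Propp [9]. So CNRW has asymptotic variance zero, in agreement with [1], and $O(n)$ steps suffice. Theorem 2 shows that this benefit can arrive only after most of the network has been queried.

**What is not covered.** For general rules we prove a lower bound of $\Omega(\sqrt n)$ in the two edge-based designs, and give no rate in the node-based design. We do not know whether $\Omega(n)$ holds for every rule that is not inert. Theorem 1 also assumes symmetric, independent stacks. It does not classify rules that use attributes or the visit counts of neighbors, such as those of [2, 3].

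## 6 Exact Evaluation

We ran no experiments, but the size of the bias can be computed exactly. The circulating rule has $r_1=1/a$ and $r_2=0$ for $a\ge2$. Substituting these values into the flow formulas for the first gadget of each case in Lemma 2 gives the following loads. An unbiased walk would have load 1.

| Algorithm | Neighbor of the leaf | Load of the leaf |
|---|---|---|
| node-based CNRW | degree $a$, with one leaf | $1-1/a$ |
| CNRW | degree $a$, with one leaf | $1-1/a^2$ |
| NB-CNRW | degree $a+1$, with two leaves | $1-1/a^3$ |

The deficit is largest in sparse regions. It is smaller for the edge-based design than for the node-based one, which supports the choice made in [1]. It depends on the degree of the leaf's neighbor, so reweighting a sample by its own degree cannot remove it.

## 7 Related Work

**History-aware sampling.** The three designs and the circulating rule come from Zhou, Zhang and Das [1], who build on Neal [10] and on Lee, Xu and Eun [5]. Self-repellent walks [2] and history-driven targets [3] make the asymptotic variance arbitrarily small. Ding and Anantharam [4] obtain an almost sure error of $O(\sqrt{\log t}/t)$ on a fixed graph. Applied to SRW, their walk is a node-based rule with $r_2(a)<a^{-2}$, so by Theorem 1 it is biased on large graphs. We know of no earlier characterization of the rules whose accuracy is uniform in the graph size.

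**Stack and rotor walks.** Stack walks and their discrepancy were studied by Holroyd and Propp [9], and random versions by Chan, Greco, Levine and Li [11]. Rotor walks are known to explore new territory differently from SRW; see, for example, Angel and Holroyd [12] on trees. The crossing-count chain of Section 4 is a standard Ray–Knight device, and a linear profile of the same kind appears in Tóth and Vető [13].

The closest precursor of Theorem 1 that we know is an identity of Kosygina and Peterson [14, Proposition 4.3] for Markovian stacks on $\mathbb Z$. It ties the asymptotic drift of the crossing counts to their asymptotic variance. Theorem 1 concerns arbitrary symmetric stacks at all degrees, and it determines the whole distribution of the counts at every depth.

## 8 Conclusions

We asked whether a symmetric reordering of neighbors can improve a random walk while keeping it accurate on networks much larger than the query budget. In all three designs of [1], it cannot: a rule either leaves the distribution of the transition counts unchanged or is biased on large graphs. For CNRW and GNRW, the bias can persist on bounded-degree expanders until any prescribed fraction of the network has been queried.
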